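\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{\textbf{The Optimal Number of Iterations and the Optimal Acceptance Rate of TMCMC with Accept/Reject Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transformation based Markov chain Monte Carlo (TMCMC) moves a $d$-dimensional state using one scalar step per iteration. We ask how few iterations can give a draw that is close, in total variation, to an independent draw from the target, when the start is stationary. The proposals may depend on the past in any way through the record of acceptances and rejections, but not otherwise. The acceptance probability may be any function bounded by the Metropolis one.

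For additive moves and $iid$ product targets with Lipschitz score and finite variance, we prove that the answer is $(\tau+o(1))d$. The constant $\tau$ is an explicit function of the entropy difference $h(X'-X)-h(X)$, where $X,X'$ are independent copies of one coordinate. Every asymptotically optimal scheme has acceptance rate $\max\{1/2,1/\tau\}$. For an arbitrary target density and arbitrary smooth increasing transformations, at least $(1.1048\ldots-o(1))d$ iterations are necessary. The probit transformation attains this constant, with acceptance rate $0.905$, on every product of positive continuous densities.

We also find the corresponding constant for random walk Metropolis, which is $1/2$ for normal targets. The optimal schemes show that the lower bounds are exact; they are not computationally efficient.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo algorithms of Metropolis type are commonly tuned by optimal scaling theory. For random walk Metropolis (RWM) on a product target in dimension $d$, \citet{RGG} obtained a diffusion limit on the time scale $d$, whose speed is greatest at acceptance rate $0.234$.

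The TMCMC algorithm of \citet{Dutta} drives all coordinates by a single scalar $\e$. For its additive version with normal steps, the optimal acceptance rate is $0.439$ \citep{DB17}. Our starting point is \citet{DB}, henceforth DB. That paper varies the distribution of $\e$, handles bounded supports by the logit transformation, discusses adaptive and delayed rejection variants, and compares the results with RWM.

Each of these changes concerns one ingredient of the algorithm. Here we determine how far one can go by optimizing together the steps, the move types, the acceptance rule and the (increasing) transformation, with free use of past accept/reject decisions. The criterion is the number of iterations needed to forget a stationary starting point in total variation.

Two requirements compete. An accepted move supplies only one dimension of randomness, so at least $d$ moves must be accepted. The moves must also be matched to the starting point, about which the proposals learn only from the pattern of acceptances and rejections. There must therefore be enough possible patterns, and hence enough rejections. Our main result is that, for smooth $iid$ product targets, these two requirements determine the optimum to first order.

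\section{TMCMC with memory}
\label{sec:model}

Let $\mathcal X$ be an open interval and $\pi$ a probability density on $\mathcal X^d$. We write $\pi$ also for the distribution. Coordinate $i$ has a forward transformation $T_i^{+1}(x,\e)$ and a backward transformation $T_i^{-1}(x,\e)$, and $T_i^0(x,\e)=x$. We assume throughout:
\begin{itemize}
\item[(T)] The maps $T_i^{\pm1}$ are continuously differentiable on $\mathcal X\times(0,\infty)$. For fixed $\e$ they are mutually inverse increasing bijections of $\mathcal X$.
\end{itemize}
A move type $b\in\{-1,0,1\}^d$ and a step $\e>0$ give the map
\begin{equation}
T(x)=\big(T_1^{b_1}(x_1,\e),\ldots,T_d^{b_d}(x_d,\e)\big),
\label{eq:move}
\end{equation}
with Jacobian $J_T$. Zero entries of $b$ are allowed, as in Section 2 of DB, and we call $b=0$ the \emph{null move}. The \emph{additive} case is $\mathcal X=\R$ and $T(x)=x+\e b$.

A \emph{scheme} has a random seed $\omega$, independent of the starting point $X_0$. Let $A_k\in\{0,1\}$ indicate acceptance at iteration $k$. Given the record $w=(A_1,\ldots,A_{k-1})$, iteration $k$ proposes $T(X_{k-1})$ with $b=b(\omega,w)$ and $\e=\e(\omega,w)$. The proposal is accepted with probability $a(\omega,w,X_{k-1})$, where
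\begin{equation}
a(\omega,w,x)\le\min\left\{1,\frac{\pi(T(x))J_T(x)}{\pi(x)}\right\}\qquad\text{whenever }\pi(x)>0 .
\label{eq:acc}
\end{equation}
Otherwise the state is unchanged. The functions $b,\e,a$ are measurable, may depend on $\pi$, and are otherwise arbitrary.

Equality in (\ref{eq:acc}) is the Metropolis rule used by DB. The inequality holds for every rule in detailed balance when $b$ and $-b$ are equally likely; compare \citet{Peskun}. The class contains all step distributions, dependent signs, systematic scans, guided walks \citep{Gustafson} and tuning from acceptance counts. It does not contain proposals computed from gradients or from past states.

With $X_0\sim\pi$, we measure performance by
\begin{equation}
\Delta_n=\|\mathcal L(X_0,X_n)-\pi\otimes\pi\|_{TV}
=\int\|\mathcal L(X_n\mid X_0=x)-\pi\|_{TV}\,\pi(dx).
\end{equation}
A lower bound on $\Delta_n$ also applies to the worst starting point. We write $A=(A_1,\ldots,A_n)$ and $|A|=\sum_kA_k$.

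Logarithms are natural, $h$ is differential entropy, and $H(u)=-u\log u-(1-u)\log(1-u)$. For $t\ge1$ put
\begin{equation}
\Lambda(t)=t\max_{1/t\le u\le1}H(u)=
\begin{cases}t\log t-(t-1)\log(t-1),&1\le t\le2,\\ t\log2,&t\ge2.\end{cases}
\end{equation}
This function increases continuously and strictly from $0$ to $\infty$. We denote its inverse by $\tau$.

\section{An overview of related results}

\subsection{Limits on Metropolis algorithms}

The closest result known to us is that of \citet{Kamatani}: for a standard normal target, no symmetric increment distribution improves on the order $d$. \citet{ALPW} bound the spectral gap of Gaussian RWM above and below, at order $1/d$, for smooth strongly log-concave targets. \citet{BJ} derive lower bounds on convergence from rejection probabilities. \citet{PZ} limit the gain from multiple proposals, and \citet{FJ} prove that random walk chains have positive lag-one autocorrelation for every target density of finite variance.

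These results concern time-homogeneous Markov chains. Ours allow dependence on the accept/reject history, cover nonlinear transformations of arbitrary densities, and identify the best leading constant. We know of no earlier determination of such a constant.

\subsection{The tools used here}

That a TMCMC proposal is singular was pointed out by \citet{Dutta}. The quantity $h(X'-X)-h(X)$ is the entropic Ruzsa distance from $X$ to itself; see \citet{KM}. Our construction uses three ideas from information theory: channel simulation by rejection sampling \citep{HJMR}, dithered quantization \citep{Schuchman}, and signalling through waiting times \citep{AV}. The bound for nonlinear transformations uses the map of \citet{Rosenblatt} and \citet{Knothe}, together with the classical transport proof of the Pr\'ekopa--Leindler inequality. \citet{Rioul} proves the entropy power inequality by a related argument.

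Section \ref{sec:additive} treats additive TMCMC, and Section \ref{sec:general} treats general transformations and bounded supports. Section \ref{sec:rwm} makes the comparison with RWM. Section \ref{sec:values} gives numerical values, and Section \ref{sec:conclusion} concludes.

\section{Optimal additive TMCMC for $iid$ product targets}
\label{sec:additive}

\subsection{Formal result}

Consider $\pi(x)=\prod_{i=1}^df(x_i)$ under the following assumption.
\begin{itemize}
\item[(F)] The density $f=e^{-U}$ is positive on $\R$ and has finite variance, and $U'$ is Lipschitz with constant $\lambda$.
\end{itemize}
Positivity and the Lipschitz condition are among the hypotheses of Theorem 1 of DB. Let $X,X'$ be independent with density $f$, let $g(v)=\int f(x)f(x+v)\,dx$ be the density of $X'-X$, and set
\begin{equation}
R_f=h(X'-X)-h(X).
\end{equation}

Integrating $f(x+v)\ge f(x)\exp\{-U'(x)v-\lambda v^2/2\}$ over $v$ shows that $f$ is bounded. Hence so is $g$. Both densities have finite variance, so $\log f(X)$ and $\log g(X'-X)$ are integrable. Also $EU'(X)=0$, because $f$ and $f'$ are integrable. The entropy power inequality \citep{Stam} gives
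\begin{equation}
R_f\ge\tfrac12\log2,\qquad\text{with equality exactly when $f$ is normal.}
\label{eq:epi}
\end{equation}

\begin{theorem}
\label{thm:additive}
Assume (F). For $0<\eta<1$, let $n_d(\eta)$ be the least $n$ for which some additive scheme has $\Delta_n\le\eta$.
\begin{itemize}
\item[(a)] As $d\to\infty$, $\;n_d(\eta)/d\to\tau(R_f)$.
\item[(b)] For any sequence of additive schemes with $n/d\to\tau(R_f)$ and $\Delta_n\to0$,
\[
\frac{|A|}{n}\to\alpha_{opt}=\max\left\{\frac12,\frac1{\tau(R_f)}\right\}\quad\text{in probability.}
\]
\end{itemize}
The lower bound in (a), and part (b), remain true for acceptance probabilities that violate (\ref{eq:acc}).
\end{theorem}

Sequences as in (b) exist, by (a) with $\eta$ tending to zero slowly.

\subsection{The lower bound and the acceptance rate}

The next lemma holds for any target density and any transformations satisfying (T).

\begin{lemma}
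\label{lem:converse}
Every scheme satisfies $P(|A|<d)\le\Delta_n$. In particular, $\Delta_n=1$ for $n<d$. Suppose further that a measurable function $\iota$ satisfies
\begin{equation}
E\big[I_{\{A=w\}}e^{\iota(X_0,X_n)}\big]\le1\qquad\text{for every }w\in\{0,1\}^n.
\label{eq:record}
\end{equation}
Then for every $r$ and every $\mathcal A\subset\{0,1\}^n$,
\begin{equation}
P\big(A\in\mathcal A,\ \iota(X_0,X_n)>rd\big)\le|\mathcal A|e^{-rd},
\label{eq:markov}
\end{equation}
and for $n\ge d$,
\begin{equation}
\Delta_n\ge1-(\pi\otimes\pi)(\iota\le rd)-e^{d\{\Lambda(n/d)-r\}}.
\label{eq:converse}
\end{equation}
\end{lemma}

\begin{proof}
Fix $k<d$ and a sequence of $k$ move types. Let $y$ be the result of applying these moves to $x$ with steps $\e_1,\ldots,\e_k$. The map $(x,\e_1,\ldots,\e_k)\mapsto(x,y)$ is $C^1$ from an open subset of $\R^{d+k}$ into $\R^{2d}$. Its image is therefore $\sigma$-compact and Lebesgue null. Let $\mathcal N$ be the union of these finitely many images. Then $(\pi\otimes\pi)(\mathcal N)=0$, while $|A|<d$ implies $(X_0,X_n)\in\mathcal N$. This proves the first assertion.

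Summing (\ref{eq:record}) over $\mathcal A$ and applying Markov's inequality gives (\ref{eq:markov}).

The number of words with at least $d$ ones is at most $2^n$, and at most $e^{nH(d/n)}$ when $d/n\ge1/2$. So it is at most $e^{d\Lambda(n/d)}$. By (\ref{eq:markov}), the pair $(X_0,X_n)$ lies in $\mathcal N\cup\{\iota\le rd\}$ with probability at least $1-e^{d\{\Lambda(n/d)-r\}}$. Comparing with the $\pi\otimes\pi$ measure of that set proves (\ref{eq:converse}).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:additive}(a), and of (b)]
Take
\begin{equation}
\iota(x,y)=\sum_{i=1}^d\log\frac{f(y_i)}{g(y_i-x_i)}.
\label{eq:iota}
\end{equation}
Fix $\omega$ and $w$. On $\{A=w\}$ we have $X_n=X_0+v$, where $v$ depends only on $(\omega,w)$. Since $X_0$ is independent of $\omega$,
\[
E\big[I_{\{A=w\}}e^{\iota(X_0,X_n)}\mid\omega\big]\le\prod_{i=1}^d\frac{\int f(x)f(x+v_i)\,dx}{g(v_i)}=1 .
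\]
Thus (\ref{eq:record}) holds, whatever the acceptance rule. By the law of large numbers, $\iota/d\to R_f$ in probability under $\pi\otimes\pi$.

Let $1\le t<\tau(R_f)$ and choose $r\in(\Lambda(t),R_f)$. Lemma \ref{lem:converse} shows that $\Delta_n\to1$, uniformly over schemes and over $n\le td$. This is the lower bound.

For (b), fix $\theta>0$. Let $\mathcal A$ consist of the words with at least $d$ ones whose proportion of ones differs from $\alpha_{opt}$ by at least $\theta$. The point $\alpha_{opt}$ is the unique maximizer of $H$ on $[1/\tau(R_f),1]$, and $\binom nk\le e^{nH(k/n)}$. Hence there is an $r$ with $\limsup d^{-1}\log|\mathcal A|<r<R_f$. By Lemma \ref{lem:converse},
\[
P\big(\big||A|/n-\alpha_{opt}\big|\ge\theta\big)\le2\Delta_n+(\pi\otimes\pi)(\iota\le rd)+|\mathcal A|e^{-rd}\to0. \qedhere
\]
\end{proof}

\subsection{A scheme that attains the bound}
\label{subsec:scheme}

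The scheme first makes a very small move in each coordinate. These moves supply the $d$ dimensions, and the waiting times between them announce a large displacement suited to $X_0$. The displacement must then be carried out in $o(d)$ further iterations, each with one scalar step and each obeying (\ref{eq:acc}). The following lemma makes that possible.

\begin{lemma}
\label{lem:delete}
Let $\xi_1,\ldots,\xi_m$ be random variables whose signs, given their absolute values, are independent and fair. The least number of terms whose deletion leaves a nonpositive sum has expectation at most $2\sqrt m$.
\end{lemma}

\begin{proof}
Condition on the absolute values and order them as $c_1\ge\cdots\ge c_m$. Put $c_{m+1}=0$, and give zero terms auxiliary fair signs. Let $S_j$ be the sum of the first $j$ signs, with $S_0=0$. Delete the indices at which $S_j$ reaches a strict new maximum. The remaining signs have partial sums $S_j'=S_j-\max_{0\le l\le j}S_l\le0$. By summation by parts, the remaining sum is $\sum_jS_j'(c_j-c_{j+1})\le0$. The number deleted is $\max_{0\le j\le m}S_j$, whose expectation is at most $2\sqrt m$ by Doob's inequality.
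\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:additive}(a)]
Fix $t>\tau(R_f)$ and choose $R_f<r_0<r<\Lambda(t)$. We construct a scheme that finishes within $td+o_P(d)$ iterations at a point $Y'$ with
\begin{equation}
\|\mathcal L(X_0,Y')-\pi\otimes\pi\|_{TV}\to0 .
\label{eq:goal}
\end{equation}
Afterwards it proposes only null moves. Then $\Delta_{\lceil t'd\rceil}\to0$ for every $t'>t$, which suffices. Constants $C$ depend only on $f$.

Note first that $X_0$ is the current state minus the accepted increments. So it is a function of the arguments $(\omega,w,x)$ of the acceptance probability. A null move may be accepted with probability $0$ or $1$. One iteration can therefore write into the record any bit computed from $(X_0,\omega,w)$, and later proposals can use that bit. We call this \emph{sending} the bit. With a self-delimiting code, sending an integer $m\ge0$ takes $O(\log(m+2))$ iterations.

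\medskip\noindent\emph{Step 1: choosing the destination.}
Let $M=\lfloor e^{rd}\rfloor$ and $B=e^{r_0d}$. The seed contains vectors $D^1,\ldots,D^M$ with density $\prod_ig(v_i)$ and uniform variables $\Theta_1,\ldots,\Theta_M$ on $(0,1)$, all independent. With $\iota$ as in (\ref{eq:iota}), call $l$ good if
\[
B\Theta_l\le e^{\iota(X_0,X_0+D^l)}\le B .
\]
Let $L$ be the first good index, or $1$ if there is none. Put $D=D^L$ and $Y=X_0+D$.

Given $X_0=x$, the probability that $l$ is good and $x+D^l\in dy$ equals $B^{-1}\pi(y)I_{\{\iota(x,y)\le r_0d\}}dy$. Let $p(x)=\pi\{y:\iota(x,y)\le r_0d\}$. A good index exists with probability at least $1-e^{-p(x)M/B}$. When one exists, $Y$ has law $\pi$ conditioned on $\iota(x,\cdot)\le r_0d$. Now $p(X_0)\to1$ in probability and $M/B\to\infty$. Therefore
\begin{equation}
\|\mathcal L(X_0,Y)-\pi\otimes\pi\|_{TV}\le E\big[1-p(X_0)+e^{-p(X_0)M/B}\big]\to0 .
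\label{eq:sim}
\end{equation}
No iteration has been used so far.

\medskip\noindent\emph{Step 2: announcing $L$ through small moves.}
Let $n_1=\lfloor td\rfloor$ and $k_1=\max\{d,\lfloor n_1/2\rfloor\}$. The number of vectors $(\rho_1,\ldots,\rho_{k_1})$ of nonnegative integers with $\sum_j(\rho_j+1)\le n_1$ is
\[
\binom{n_1}{k_1}=e^{d\{\Lambda(t)+o(1)\}},
\]
which exceeds $M$ for large $d$. Assign distinct vectors to $1,\ldots,M$, and let $\rho$ be the one assigned to $L$.

Put $\delta=d^{-2/3}$. The seed also contains $V_1,\ldots,V_d$, uniform on $[-\delta/2,\delta/2)$ and independent of each other and of the rest. Run stages $j=1,\ldots,k_1$, each of which repeats one proposal until it is accepted. For $j\le d$ the proposal adds $V_j$ to coordinate $j$. For $j>d$ it is null. In stage $j$, reject the first $\rho_j$ attempts and use the Metropolis rule thereafter.

Let $\nu_j$ be the number of further rejections caused by the Metropolis rule, so that $\nu_j=0$ for $j>d$. Finite variance gives $P(\max_j|X_{0,j}|>\sqrt d)\to0$. Outside that event,
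\[
E[\nu_j\mid X_0,\omega]\le e^{C\delta(1+|X_{0,j}|)}-1\le C'\delta(1+|X_{0,j}|).
\]
Hence $\sum_j\nu_j=O_P(d^{1/3})$. After the last stage, send the list of pairs $(j,\nu_j)$ with $\nu_j>0$.

The record already shows each $\rho_j+\nu_j$. It now determines $\rho$, hence $L$, and so later proposals may depend on $D$. Step 2 takes at most $n_1+O_P(d^{1/3}\log d)$ iterations and ends at $X'=X_0+V$.

\medskip\noindent\emph{Step 3: rounding the displacement.}
Let $K_i$ be the integer for which $W_i=V_i+\delta K_i-D_i$ lies in $[-\delta/2,\delta/2)$. The final state will be
\[
Y'=X'+\delta K=Y+W .
\]
Both $Y'$ and the conditional law of the remaining running time depend only on $(X_0,Y,V)$, and $V$ is independent of $(X_0,Y)$. By (\ref{eq:sim}), we may assume from now on that $(X_0,Y)\sim\pi\otimes\pi$. This changes probabilities by $o(1)$.

Given $(X_0,Y)$, we have $W_i\equiv V_i-D_i$ modulo $\delta$, so the $W_i$ are independent and uniform. This has two consequences.

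First, $W$ is independent of $(X_0,Y)$. For fixed $v\in[-\delta/2,\delta/2)^d$, the Kullback--Leibler divergence of $\mathcal L(Y+v)$ from $\pi$ is
\[
\sum_iE\{U(Y_i+v_i)-U(Y_i)\}\le\lambda d\delta^2/8\to0,
\]
because $EU'(Y_i)=0$. Pinsker's inequality gives (\ref{eq:goal}).

Second, the relation $X_{0,i}+V_i\equiv Y_i+W_i$ modulo $\delta$ is symmetric, and either uniform variable determines the other. Hence the pairs $(X_i',Y_i')$ are $iid$ over $i$, and each is exchangeable. Put $\xi_i=U(Y_i')-U(X_i')$. Exchanging $X_i'$ and $Y_i'$ preserves $|K_i|$ and reverses $\xi_i$. So, given all the $|K_i|$ and $|\xi_i|$, the signs of the nonzero $\xi_i$ are independent and fair.

\medskip\noindent\emph{Step 4: moving most coordinates in groups.}
For $k\ge1$ let $G_k=\{i:|K_i|=k\}$ and $p_k=P(|K_1|=k)$. From each $G_k$ delete a smallest set of indices that leaves a nonpositive sum of the $\xi_i$, breaking ties by a fixed order. Let $\mathcal E$ be the set of all deleted indices, and let $N$ be the number of nonempty groups. Lemma \ref{lem:delete} and the inequalities of Jensen and Cauchy--Schwarz give
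\[
E(|\mathcal E|+N)\le3\sum_{k\ge1}\sqrt{dp_k}
\le3\Big\{d\,E(1+\delta|K_1|)^2\sum_{k\ge1}(1+\delta k)^{-2}\Big\}^{1/2}
\le C\sqrt{d/\delta}=Cd^{5/6}.
\]
Here we used $\delta|K_1|\le|D_1|+\delta$ and the finite variance of $D_1$.

Send the set $\mathcal E$, which takes $O_P(d^{5/6}\log d)$ iterations. For each nonempty group, propose the move with $\e=k\delta$, with $b_i=\sgn K_i$ on $G_k\setminus\mathcal E$, and with $b_i=0$ elsewhere. Its Metropolis ratio is $\exp(-\sum_{G_k\setminus\mathcal E}\xi_i)\ge1$, so we accept it surely. After these $N$ iterations, every coordinate outside $\mathcal E$ equals $Y_i'$.

\medskip\noindent\emph{Step 5: moving the other coordinates singly.}
Let $m_i=\lceil1+X_i'^2+Y_i'^2\rceil$. For each $i\in\mathcal E$, send $m_i$. Then move coordinate $i$ from $X_i'$ to $Y_i'$ in $m_i$ equal steps, repeating each under the Metropolis rule until it is accepted. One step changes $U$ by at most
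\[
m_i^{-1}|Y_i'-X_i'|\,\big\{|U'(0)|+\lambda\max(|X_i'|,|Y_i'|)\big\}\le C .
\]
The conditional expected duration of Step 5 is therefore at most $C'\sum_{i\in\mathcal E}m_i$. Finally,
\[
\sum_{i\in\mathcal E}m_i\le|\mathcal E|\log d+\sum_{i=1}^dm_iI_{\{m_i>\log d\}} .
\]
The right side has expectation $o(d)$, since $m_i\le C(1+X_{0,i}^2+Y_i^2)$ and this bound is integrable. The scheme thus reaches $Y'$ within $td+o_P(d)$ iterations, and every acceptance probability used satisfies (\ref{eq:acc}).
\end{proof}

\section{General transformations and targets with bounded supports}
\label{sec:general}

For a target on a bounded interval, DB apply additive moves after a logit transformation. Suppose that the original factor has Lipschitz score. By Lemma 5.1(c) of DB, so does the transformed density, and its tails are of exact order $e^{-|y|}$. Thus (F) holds and Theorem \ref{thm:additive} applies. The transformed density is not normal, so by (\ref{eq:epi}) its constant is strictly larger than
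\[
\tau_*=\tau(\tfrac12\log2)=1.1048\ldots
\]

We now show that no increasing transformations can improve on $\tau_*$, for any target. They need not become additive in any coordinates, and the target needs no smoothness, moments or product structure. A fixed increasing diffeomorphism from $\mathcal X$ to $\R$ preserves (T), (\ref{eq:acc}) and $\Delta_n$, so for the lower bound we take $\mathcal X=\R$.

Let $F_i(\cdot\mid x_1,\ldots,x_{i-1})$ be continuous versions of the successive conditional distribution functions of $\pi$, and let $\Phi$ be the standard normal distribution function. The Knothe--Rosenblatt map $\Gamma$ has components $\Gamma_i(x)=\Phi^{-1}(F_i(x_i\mid x_1,\ldots,x_{i-1}))$. It carries $\pi$ to $N(0,I_d)$. Define, almost everywhere,
\begin{equation}
\iota_*(x,y)=\frac d2\log2-\frac12\langle\Gamma(x),\Gamma(y)\rangle .
\end{equation}
We write $S_\#\mu$ for the image of a measure $\mu$ under $S$.

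\begin{lemma}
\label{lem:transport}
Let $S$ act on each coordinate by an increasing homeomorphism of $\R$. If a measure $\mu$ satisfies $\mu\le\pi$ and $S_\#\mu\le\pi$, then $\int e^{\iota_*(x,S(x))}\mu(dx)\le1$.
\end{lemma}

The proof is in the Appendix.

\begin{theorem}
\label{thm:general}
Consider schemes satisfying (T) and (\ref{eq:acc}).
\begin{itemize}
\item[(a)] Let $\pi$ be any density on $\mathcal X^d$. If $n<d$, then $\Delta_n=1$. If $n\ge d$ and $\Lambda(n/d)\le\frac12\log2-2\theta$ with $\theta>0$, then
\[
\Delta_n\ge1-\frac1{4\theta^2d}-e^{-\theta d}.
\]
Hence for $t<\tau_*$ and $n\le td$, we have $\Delta_n\to1$ uniformly over targets, transformations and schemes.
\item[(b)] Along any sequence of targets, transformations and schemes with $n/d\to\tau_*$ and $\Delta_n\to0$, we have $|A|/n\to1/\tau_*=0.905\ldots$ in probability.
\item[(c)] Let $\pi$ be a product of positive continuous densities on $\mathcal X$, with distribution functions $F_i$. Put $\kappa_i=\Phi^{-1}\circ F_i$ and $T_i^{\pm1}(x,\e)=\kappa_i^{-1}(\kappa_i(x)\pm\e)$. These transformations admit schemes with $n/d\to\tau_*$ and $\Delta_n\to0$.
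\end{itemize}
\end{theorem}

\begin{proof}
Fix $\omega$. For a word $w$ of length $k$, let $\sigma_w$ be the measure $P(X_k\in\cdot,\ (A_1,\ldots,A_k)=w\mid\omega)$. We claim that $\sigma_w\le\pi$. This holds for the empty word. Suppose it holds for $w$, and let $T$ and $a$ be the next proposal and acceptance probability. Then
\[
\sigma_{w0}=(1-a)\sigma_w\le\pi,\qquad
\sigma_{w1}=T_\#(a\sigma_w)\le T_\#(a\pi)\le\pi .
\]
The last inequality follows from (\ref{eq:acc}) and a change of variables. This proves the claim.

For $w\in\{0,1\}^n$, let $S$ be the composition of the accepted maps, and let $\mu=P(X_0\in\cdot,\ A=w\mid\omega)$. Then $\mu\le\pi$ and $S_\#\mu=\sigma_w\le\pi$. By Lemma \ref{lem:transport}, $\iota_*$ satisfies (\ref{eq:record}).

Under $\pi\otimes\pi$, the variable $\iota_*$ has mean $\frac d2\log2$ and variance $d/4$, whatever $\pi$ is. Part (a) follows from Lemma \ref{lem:converse} with $r=\frac12\log2-\theta$ and Chebyshev's inequality. The proof of Theorem \ref{thm:additive}(b), with $\iota_*$ and $\frac12\log2$ in place of $\iota$ and $R_f$, gives (b).

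For (c), each $\kappa_i$ is a $C^1$ diffeomorphism onto $\R$, so (T) holds. In the coordinates $\kappa_i(x_i)$ the moves are additive and the target is standard normal. Apply Theorem \ref{thm:additive}(a).
\end{proof}

\section{Comparison with RWM}
\label{sec:rwm}

Define an \emph{RWM scheme} like an additive scheme, but with an arbitrary increment $v(\omega,w)\in\R^d$ in place of $\e b$.

\begin{theorem}
\label{thm:rwm}
Let the target be an $iid$ product satisfying (F), and let $0<\eta<1$. The least $n$ for which some RWM scheme has $\Delta_n\le\eta$ is $(R_f/\log2+o(1))d$.
\end{theorem}

\begin{proof}
Our proof of (\ref{eq:record}) for the function (\ref{eq:iota}) applies to arbitrary increments. So (\ref{eq:markov}) holds with $\mathcal A=\{0,1\}^n$, and
\[
\Delta_n\ge1-(\pi\otimes\pi)(\iota\le rd)-2^ne^{-rd}.
\]
Taking $r<R_f$ close to $R_f$ gives the lower bound.

For the upper bound, take $R_f<r_0<r$ and choose $L$ as in Step 1 of Section \ref{subsec:scheme}. Send $L$ in $\lceil\log_2M\rceil$ iterations. Put $X'=X_0$ and $Y'=Y$, and treat all coordinates as one group. By (\ref{eq:sim}) and Lemma \ref{lem:delete}, $|\mathcal E|=O_P(\sqrt d)$. Send $\mathcal E$, add $D_i$ to all coordinates outside $\mathcal E$ in one surely accepted move, and finish with Step 5. This takes $rd/\log2+o_P(d)$ iterations and ends at $Y$.
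\end{proof}

We have $\Lambda(t)\le t\log2$, with equality exactly when $t\ge2$. So the restriction to a single scalar step costs nothing at first order if and only if $R_f\ge2\log2$. For a normal target it multiplies the optimal number of iterations by $2\tau_*\approx2.21$. This compares the best members of the two classes. The simulations of DB compare two particular chains, by other criteria.

\section{Optimal values for particular targets}
\label{sec:values}

Table \ref{tab:values} includes two targets considered by DB. The lower bounds on $R_f$ come from (\ref{eq:epi}). The upper bounds replace $h(X'-X)$ by the entropy of a normal variable with the same variance. The logistic density has entropy $2$ and variance $3.2898\ldots$, and the $t_5$ density has entropy $1.6275\ldots$ and variance $5/3$. For the uniform target, the logit transformation of DB is thus within $1\%$ of the best increasing transformations.

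\begin{table}[h]
\centering
\caption{Limits of the optimal number of iterations divided by $d$, and the optimal TMCMC acceptance rate. Intervals are bounds.}
\label{tab:values}
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Coordinate density & $R_f$ & TMCMC & $\alpha_{opt}$ & RWM\\
\hline
Normal (probit scale) & $\frac12\log2$ & $1.105$ & $0.905$ & $0.5$\\
Uniform on the logit scale & $(0.346,0.361)$ & $(1.104,1.112)$ & $(0.899,0.906)$ & $(0.5,0.521)$\\
Student's $t_5$ & $(0.346,0.394)$ & $(1.104,1.126)$ & $(0.888,0.906)$ & $(0.5,0.568)$\\
(F) with $R_f\ge2\log2$ & $R_f$ & $R_f/\log2$ & $0.5$ & $R_f/\log2$\\
\hline
\end{tabular}
\end{table}

The optimal schemes reject some moves deliberately. The following example shows that Theorem \ref{thm:general}(a) cannot be improved much even if equality is required in (\ref{eq:acc}).

Let $\pi$ be uniform on $(0,1)^d$, viewed as a density on $\R^d$, and use additive moves with the Metropolis rule. For $i=1,\ldots,d$, draw $V_i$ uniformly on $(-1/2,1/2)$ and propose adding it to coordinate $i$. If this is rejected, propose adding $V_i-\sgn V_i$, which is accepted almost surely. The result is $X_0+V$ modulo $1$, an exact independent draw from $\pi$. The first proposals are rejected independently, each with probability $E|V_i|=1/4$. The scheme therefore takes $5d/4+O_P(\sqrt d)$ iterations. So under the ordinary Metropolis rule, the best constant in a lower bound valid for all targets lies between $\tau_*$ and $1.25$.

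\section{Summary and conclusion}
\label{sec:conclusion}

For $iid$ product targets satisfying (F), the best additive TMCMC scheme with accept/reject memory takes $(\tau(R_f)+o(1))d$ iterations, and the best RWM scheme takes $(R_f/\log2+o(1))d$. Over all target densities and all smooth increasing transformations, the best TMCMC constant is exactly $\tau_*=1.1048\ldots$, and attaining it forces the acceptance rate $0.905$.

This rate belongs to a different optimization problem from the rate $0.439$, and it is not a tuning recommendation for the chain of DB. Our optimal schemes know the target and search a list of exponential size. Their output is correct up to $o(1)$ in total variation, and we do not claim that they preserve $\pi$ exactly. We have not determined the exact constant under the ordinary Metropolis rule, when every $b_i$ must be nonzero, or when decreasing transformations are allowed.

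\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:transport}}

Let $\phi$ and $\psi$ be the $N(0,1)$ and $N(0,1/2)$ densities. Direct calculation gives
\begin{equation}
\frac{\psi((z+z')/2)}{\sqrt{\phi(z)\phi(z')}}=\sqrt2\,e^{-zz'/2}.
\tag{A.1}
\end{equation}

\emph{One dimension.} Suppose that real variables $Z,Z'$ have densities $p,q$, and that $Z'$ is a nondecreasing function of $Z$. Then $(Z,Z')$ has the law of $(\zeta(u),\chi(u))$, where $\zeta,\chi$ are the quantile functions and $u$ is uniform on $(0,1)$. For almost every $u$ we have $\zeta'=1/p(\zeta)$ and $\chi'=1/q(\chi)$. The increasing function $s=(\zeta+\chi)/2$ satisfies $s'\ge\sqrt{\zeta'\chi'}$ almost everywhere. Hence
\begin{equation}
E\,\frac{\psi((Z+Z')/2)}{\sqrt{p(Z)q(Z')}}\le\int_0^1\psi(s(u))s'(u)\,du\le1 .
\tag{A.2}
\end{equation}
The last step holds because the integrand is the almost everywhere derivative of a nondecreasing function with values in $[0,1]$.

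\emph{General dimension.} Define $Q$ recursively, letting $Q_i(z)$ be the $\Phi(z_i)$-quantile of $F_i(\cdot\mid Q_1(z),\ldots,Q_{i-1}(z))$. Then $Q$ carries $N(0,I_d)$ to $\pi$, and $\Gamma\circ Q$ is the identity. It follows that $Q\circ\Gamma$ is the identity $\pi$-almost everywhere.

Let $c=\mu(\R^d)$, which we may assume positive. Take $X\sim\mu/c$, and put $Z=\Gamma(X)$ and $Z'=\Gamma(S(X))$. By hypothesis, $Z$ and $Z'$ have densities $p$ and $q$ bounded by $c^{-1}\prod_i\phi(z_i)$. Also, almost surely,
\[
Z'=\Gamma\circ S\circ Q(Z),\qquad Z=\Gamma\circ S^{-1}\circ Q(Z').
\]
The $i$th component of each of these two maps depends only on the first $i$ arguments, and is nondecreasing in the $i$th. So $(Z_1,\ldots,Z_{i-1})$ and $(Z_1',\ldots,Z_{i-1}')$ generate the same $\sigma$-field $\mathcal F_{i-1}$, up to null sets. Given $\mathcal F_{i-1}$, the variable $Z_i'$ is a nondecreasing function of $Z_i$.

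Let $p_i$ and $q_i$ be their conditional densities given $\mathcal F_{i-1}$, so that $p(Z)=\prod_ip_i(Z_i)$ and $q(Z')=\prod_iq_i(Z_i')$. Applying (A.2) conditionally, for $i=d,\ldots,1$ in turn, gives
\[
1\ge E\prod_{i=1}^d\frac{\psi((Z_i+Z_i')/2)}{\sqrt{p_i(Z_i)q_i(Z_i')}}
\ge c\,E\prod_{i=1}^d\frac{\psi((Z_i+Z_i')/2)}{\sqrt{\phi(Z_i)\phi(Z_i')}} .
\]
By (A.1), the right side equals $\int e^{\iota_*(x,S(x))}\mu(dx)$. \qed

\begin{thebibliography}{99}

\bibitem[Anantharam and Verd\'u(1996)]{AV} Anantharam, V. and Verd\'u, S. (1996). Bits through queues. \emph{IEEE Trans. Inform. Theory} 42, 4--18.

\bibitem[Andrieu et al.(2024)]{ALPW} Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34, 4022--4071.

\bibitem[Brown and Jones(2022)]{BJ} Brown, A. and Jones, G. L. (2022). Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

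\bibitem[Dey and Bhattacharya(2013)]{DB17} Dey, K. K. and Bhattacharya, S. (2013). A brief tutorial on transformation based Markov chain Monte Carlo and optimal scaling of the additive transformation. arXiv:1307.1446.

\bibitem[Dey and Bhattacharya(2014)]{DB} Dey, K. K. and Bhattacharya, S. (2014). A brief review of optimal scaling of the main MCMC approaches and optimal scaling of additive TMCMC under non-regular cases. arXiv:1405.0913.

\bibitem[Dutta and Bhattacharya(2014)]{Dutta} Dutta, S. and Bhattacharya, S. (2014). Markov chain Monte Carlo based on deterministic transformations. \emph{Statist. Methodol.} 16, 100--116.

\bibitem[Fill and Janson(2026)]{FJ} Fill, J. A. and Janson, S. (2026). Positive autocorrelation at unit lag for stationary random walk Metropolis--Hastings in $\R^d$. arXiv:2601.19323.

\bibitem[Gustafson(1998)]{Gustafson} Gustafson, P. (1998). A guided walk Metropolis algorithm. \emph{Statist. Comput.} 8, 357--364.

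\bibitem[Harsha et al.(2010)]{HJMR} Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory} 56, 438--449.

\bibitem[Kamatani(2014)]{Kamatani} Kamatani, K. (2014). Rate optimality of random walk Metropolis algorithm in high-dimension with heavy-tailed target distribution. arXiv:1406.5392.

\bibitem[Knothe(1957)]{Knothe} Knothe, H. (1957). Contributions to the theory of convex bodies. \emph{Michigan Math. J.} 4, 39--52.

\bibitem[Kontoyiannis and Madiman(2014)]{KM} Kontoyiannis, I. and Madiman, M. (2014). Sumset and inverse sumset inequalities for differential entropy and mutual information. \emph{IEEE Trans. Inform. Theory} 60, 4503--4514.

\bibitem[Peskun(1973)]{Peskun} Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika} 60, 607--612.

\bibitem[Pozza and Zanella(2024)]{PZ} Pozza, F. and Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

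\bibitem[Rioul(2017)]{Rioul} Rioul, O. (2017). Yet another proof of the entropy power inequality. \emph{IEEE Trans. Inform. Theory} 63, 3595--3599.

\bibitem[Roberts et al.(1997)]{RGG} Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7, 110--120.

\bibitem[Rosenblatt(1952)]{Rosenblatt} Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23, 470--472.

\bibitem[Schuchman(1964)]{Schuchman} Schuchman, L. (1964). Dither signals and their effect on quantization noise. \emph{IEEE Trans. Commun. Technol.} 12, 162--165.

\bibitem[Stam(1959)]{Stam} Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2, 101--112.

\end{thebibliography}

\end{document}
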